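# Rank-Width Measures Entanglement and Optimal Treewidth in Clifford Circuits with Generic Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** FeynmanDD and its successors simulate a quantum circuit in time exponential in the linear rank-width or rank-width of a graph of path variables. We show that these widths can be read off from what the circuit produces. Our circuits consist of Clifford gates and single-qubit phase gates, each with its own angle. For generic angles, the linear rank-width lies between $\log_2\chi$ and $3\log_2\chi+1$, where $\chi$ is the least bond dimension of an exact matrix product representation of the output state. The same bounds relate rank-width to tree tensor networks. When the inputs are left open, the rank-width is also, for generic angles and up to a constant factor, the least treewidth of any circuit with ancillas that implements the same unitary exactly. Finally, we treat independent random angles whose distributions are invariant under a shift by $\pi/2$, such as uniformly random powers of $\mathrm T$. Across any cut of generic operator Schmidt rank $2^\kappa$, the mean operator entanglement entropy is at least $\kappa\binom{2\kappa}{\kappa}4^{-\kappa}\sim\sqrt{\kappa/\pi}$. Free-fermion circuits attain this bound for every $\kappa$.

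## Introduction

Each general method for simulating quantum circuits has a quantity that controls its cost. For tensor-network contraction, it is the treewidth of the circuit [1]. For matrix product states (MPS) and tree tensor networks (TTN), it is the bond dimension [2,3]. Treewidth depends on how the circuit is written, whereas bond dimension is a property of the state.

Cheng, Wang, Deng, Chen and Ji [4] identified a third quantity. They bounded the size of the decision diagram used by FeynmanDD [5] in terms of the linear rank-width of the circuit's variable graph, which can be far below its treewidth. Later algorithms replaced linear rank-width by rank-width [6–8].

These results use the width as an upper bound on cost, without saying what it measures. For a graph state, rank-width is the logarithm of the optimal TTN bond dimension [9], but there every vertex is an output qubit. A variable graph records the whole history of a computation, and may have many more vertices than there are qubits. This leads to the question: *Can a circuit have large rank-width while its output is simple, or is the width determined by the state or unitary that the circuit produces?*

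In this work, we show that for Clifford circuits with generic phase gates, the output state determines both widths within a factor of three and an additive one. Under the same assumption, the rank-width with open inputs is proportional to the least treewidth of an exact implementation with ancillas. The advantage over direct contraction found in Ref. [4] is therefore, up to a constant in the exponent, the advantage of compiling the circuit optimally.

We then ask whether this entanglement could sit in negligible Schmidt coefficients. For the operator entanglement of circuits with suitably random phases, we prove a sharp square-root law. It holds for every arrangement of gates, and diffusive free-fermion circuits are extremal.

The main tool is a formula for cut-ranks in terms of a space of Pauli operators that is propagated backwards through the circuit. At each phase gate, its dimension changes by at most one. The number of changes bounds the communication in a recompiled circuit. When their directions are chosen at random, the dimension performs a random walk that bounds the entropy.

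## Results

### Circuits and their graphs

Let $C$ be a circuit on $m\ge2$ qubits, made of fixed Clifford gates and $n$ phase gates $\operatorname{diag}(1,e^{\mathrm i\theta_j})$, numbered in time order. Write $U_\theta$ for its unitary. An arbitrary single-qubit gate can be written, up to a global phase, with three phase gates and two Hadamards. We consider two forms:

- In the *state form*, $\psi_\theta=U_\theta|0\rangle$, and the *boundary* $\partial$ consists of the $m$ outputs.
- In the *operator form*, $\psi_\theta$ is the Choi state of $U_\theta$, and $\partial$ consists of the $m$ inputs and the $m$ outputs.

Each form has a graph $G$ on the vertex set $[n]\sqcup\partial$, defined in Methods. We write $\rho$ for its cut-rank function.

Call $C$ *standard* if its Clifford gates are $\mathrm H$ and $\mathrm{CZ}$, it begins with one layer of Hadamards and ends with another, and each wire segment between consecutive Hadamards carries one phase gate. In this case, $G$ is the variable graph $G_C$ of Ref. [4] with one pendant vertex for each boundary qubit, and

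$$\operatorname{lrw}(G_C)\le\operatorname{lrw}(G)\le\operatorname{lrw}(G_C)+1,\qquad \operatorname{rw}(G)=\max\{\operatorname{rw}(G_C),1\}.\tag{1}$$

The angles are *generic* if the numbers $e^{\mathrm i\theta_j}$ are algebraically independent over $\mathbb Q$. Almost all angles are generic. Logarithms are to base two.

### Width and the entanglement of the output

For $A\subseteq\partial$, define the *minimum cut-rank*

$$\kappa(A)=\min\{\rho(S):S\cap\partial=A\}.$$

Oum's linking theorem for vertex-minors [10] gives the following analogue of quantum max-flow/min-cut [11].

**Lemma 1.** *In either form, the Schmidt rank of $\psi_\theta$ across $A$ is at most $2^{\kappa(A)}$, with equality for generic angles.*

Let $\chi_{\rm MPS}$ and $\chi_{\rm TTN}$ be the least bond dimensions that represent $\psi_\theta$ exactly at generic angles, minimized over all orderings and all trees on $\partial$, respectively.

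**Theorem 2.** *In either form,*

$$\log\chi_{\rm MPS}\le\operatorname{lrw}(G)\le3\log\chi_{\rm MPS}+1,$$

$$\log\chi_{\rm TTN}\le\operatorname{rw}(G)\le\max\{1,\,3\log\chi_{\rm TTN}\}.$$

The proofs are given in Supplementary Section 2. The upper bounds are the substantive part. Nested minimum cuts divide the circuit into pieces that contain no boundary qubit. Such a piece may be arbitrarily large, but listing its gates in time order never exceeds the cut-rank of the whole piece.

The factor three for rank-width cannot be improved. The $m\times m$ grid is the variable graph of a standard circuit on $m$ qubits and has rank-width $m-1$ [12], while $\log\chi_{\rm TTN}\le\lceil m/3\rceil$ for every $m$-qubit state.

**Corollary 3.** *Let $C$ be standard, and let $\chi=\chi_{\rm MPS}$ in the state form. For any choice of powers of $\mathrm T$ as the phase gates, the smallest FeynmanDD for the zero-to-zero amplitude has between $\chi/2$ and $16n\chi^3$ nodes.*

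Theorem 2 also gives existing algorithms an output-sensitive guarantee. For a standard circuit, one can find an approximate rank decomposition [13] and run the dynamic program of Ref. [6]. This computes any amplitude, at any angles, with a number of arithmetic operations polynomial in the circuit size and $\chi_{\rm TTN}$. No tree needs to be supplied.

### Rank-width and optimal treewidth

A circuit *implements* $U_\theta$ if it applies $U_\theta$ exactly, up to a global phase and a relabeling of the output wires. It may use ancillas that start and end in $|0\rangle$. Its treewidth is that of its tensor network.

**Theorem 4.** *Let $G$ be the graph of $C$ in the operator form.*

*(a) Given a rank decomposition of $G$ of width $w$, one can construct in polynomial time a circuit of treewidth $O(w)$ that implements $U_\theta$ for every $\theta$. It consists of the same $n$ phase gates and one- and two-qubit Clifford gates.*

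*(b) For generic $\theta$, every circuit of arbitrary one- and two-qubit gates that implements $U_\theta$ has treewidth $\Omega(\operatorname{rw}(G))$.*

The proof is given in Supplementary Section 3. It treats the decomposition tree as a network of quantum processors. At most $6r$ qubits are sent across an edge of cut-rank $r$, however long the circuit is.

### A square-root law for random phases

Call random angles *balanced* if they are independent and each $\theta_j$ has the same distribution as $\theta_j+\pi/2$ modulo $2\pi$. Uniform angles are balanced, as are uniformly random powers of $\mathrm T$ or of $\mathrm T^2$. Let $\mathcal E_\theta(A)$ be the von Neumann entropy of $\psi_\theta$ on $A$.

**Theorem 5.** *In the operator form with balanced angles, every $A\subseteq\partial$ satisfies*

$$\kappa\ \ge\ \mathbb E\,\mathcal E_\theta(A)\ \ge\ \kappa\binom{2\kappa}{\kappa}4^{-\kappa}\ \ge\ \tfrac12\sqrt\kappa,\qquad\text{where }\kappa=\kappa(A).$$

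**Corollary 6.** *Consider the operator form with balanced angles. Fix an ordering or a tree on $\partial$ that does not depend on the angles, and let $w$ be $\operatorname{lrw}(G)$ or $\operatorname{rw}(G)$, respectively.*

*(a) If each of its cuts has mean entropy at most $s$, then $w\le12s^2+1$.*

*(b) If it supports approximations of $\psi_\theta$ with bond dimension $\chi$ and mean infidelity at most $1/(4\sqrt m)$, then $w\le48(1+\log\chi)^2+1$.*

The proofs are given in Supplementary Section 4. In particular, bounded operator entanglement entropy *on average* along a fixed tree forces bounded rank-width, and hence efficient exact simulation at *every* choice of angles.

The next theorem, proved in Supplementary Section 5, shows that the square root is unavoidable.

**Theorem 7.** *The following hold in the operator form.*

*(a) For every $r\ge1$, some standard circuit has a cut with $\kappa(A)=r$ and $\mathbb E\,\mathcal E_\theta(A)=r\binom{2r}{r}4^{-r}$ when the angles are uniformly random multiples of $\pi/2$.*

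*(b) For every $m\ge2$, some standard circuit on $m$ qubits has $\operatorname{lrw}(G)\ge m$ and $\operatorname{rw}(G)\ge2m/3$, while all cuts of one ordering of $\partial$ have mean entropy $O(\sqrt m)$ for all balanced angles.*

## Discussion

In this work, we relate the width parameters of path-sum simulation to bond dimension, optimal treewidth and operator entanglement entropy.

Theorem 2 extends the graph-state result of Van den Nest et al. [9], at the price of a constant factor, to all Clifford circuits with generic phases. Kuyanov and Kissinger [7] showed that a causal ordering has width at most the number of qubits. Lemma S2 is a local version of their bound, and it allows the qubit count to be replaced by the entanglement of the output. Our bound on the number of dimension changes parallels the temporal-cut lemma of Ref. [4]. Related synthesis results concern graph states of small rank-width [14] and distributed Clifford circuits [15].

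The minimal-cut picture of entanglement growth is due to Nahum et al. [16], who also noted that noisy free fermions entangle diffusively. Random Majorana swaps are analyzed in Ref. [17], and diffusive operator entanglement in Ref. [18]. The examples in Theorem 7 use this known mechanism. What Theorem 5 adds is that no circuit in our class has less mean operator entanglement at the same minimum cut-rank. Its random walk is modeled on the domain-wall walk for Haar-random gates [19].

Our lower bounds concern representations and circuits, and do not apply to all algorithms. The free-fermion examples, for instance, have large width but admit matchgate methods. Some assumption on the angles is also necessary, since a circuit followed by its inverse has a trivial output. Symmetry among the gates can likewise permit simulation beyond rank-width [20].

Several problems remain open. First, does Theorem 5 hold, up to a constant, in the state form? Second, does Corollary 6(b) hold at constant infidelity? Third, does Theorem 4(a) hold without ancillas? Finally, what is the best constant for linear rank-width in Theorem 2?

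## Methods

### Graph parameters

The cut-rank $\rho(S)$ is the rank over $\mathbb F_2$ of the adjacency matrix between $S$ and its complement. It is symmetric and submodular, and hence subadditive.

The cuts of an ordering are its prefixes. A *tree on a set* is a subcubic tree with that set as its leaves, and its cuts are the sides of its edges. The widths $\operatorname{lrw}(G)$ and $\operatorname{rw}(G)$ minimize the largest cut-rank over orderings and trees on $V(G)$, respectively. The least bond dimension of a state on a given ordering or tree is its largest Schmidt rank over the cuts [2,3].

### The path state

We identify Pauli operators on $\partial$, up to phase, with vectors in $V=\mathbb F_2^{2|\partial|}$. The symplectic form $\langle u,v\rangle$ equals one when $u$ and $v$ anticommute. Let $V_A$ be the subspace supported on $A$.

Moving all Clifford gates to the beginning of the circuit gives

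$$U_\theta=R_n\cdots R_1U_0,\qquad R_j=\Pi_j^0+e^{\mathrm i\theta_j}\Pi_j^1,\qquad \Pi_j^x=\tfrac12\big(I+(-1)^xP_j\big).$$

Here, $U_0$ is Clifford, and $P_j$ is a nontrivial Pauli operator on the outputs, with vector $p_j$. The state $\phi$ obtained from $\psi_\theta$ at zero angles is a stabilizer state. Let $L\subseteq V$ be its stabilizer space.

Replacing each phase gate by a CNOT onto a fresh qubit produces the *path state*

$$\Psi=\sum_{x\in\{0,1\}^n}|x\rangle\otimes\Pi_n^{x_n}\cdots\Pi_1^{x_1}\phi .$$

Contracting each qubit $j\in[n]$ with $\langle0|+e^{\mathrm i\theta_j}\langle1|$ recovers $\psi_\theta$. Since $\Psi$ is a stabilizer state, single-qubit Cliffords map it to a graph state [21]. We let $G$ be any such graph. Its cut-rank is the entanglement entropy of $\Psi$ [22,23]:

$$\rho(S)=|S|-\dim\{\text{stabilizers of }\Psi\text{ supported in }S\}.\tag{2}$$

The Schmidt rank of $\Psi$ across $S$ is $2^{\rho(S)}$.

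For a standard circuit, the bits $x_j$ are the internal path variables. Each Hadamard and each $\mathrm{CZ}$ contributes a sign $(-1)^{yz}$ on its two variables. Thus, $\Psi$ is the graph state of $G_C$ with pendant boundary vertices. Placing each pendant vertex beside its neighbor in an ordering or tree proves Eq. (1).

### Construction of the free-fermion family

Set $B_{2v-1}=\mathrm Z_v$ for $v\le m$, $B_{2v}=\mathrm X_v\mathrm X_{v+1}$ for $v<m$, and $B_{2m}=\mathrm X_m$. The circuit $F_{m,r}$ has $2r+1$ layers. Each odd layer rotates about every $B_i$ with $i$ odd, and each even layer about every $B_i$ with $i$ even.

To put it in standard form, let $K$ apply the following gates for $v=m,\dots,1$: first $\mathrm{CZ}_{vu}$ for all $u>v$, and then $\mathrm H_v$. Stage $v+1$ takes $\mathrm X_v\mathrm X_{v+1}$ to $\mathrm X_v\prod_{u>v}\mathrm Z_u$, and stage $v$ takes this to $\mathrm Z_v$. Hence, $KB_{2v}K^\dagger=\mathrm Z_v$ for every $v$.

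An even layer therefore consists of $K$, a layer of phase gates, and $K^\dagger$. Each of $K$ and $K^\dagger$ has one Hadamard per wire. Adding Hadamard layers at both ends gives a standard circuit and changes no operator entanglement.

# Supplementary Information

## 1 Cut-ranks of the path state

Given $S\subseteq V(G)$, put $A=S\cap\partial$ and define subspaces $W_j=W_j(S)$ by

$$W_n=V_A,\qquad W_{j-1}=\begin{cases}W_j+\operatorname{span}(p_j),&j\in S,\\ W_j\cap p_j^\perp,&j\notin S.\end{cases}\tag{S1}$$

Let $N(S)$ count the indices $j$ with $W_{j-1}\ne W_j$, and set

$$\sigma(S)=\tfrac12\dim W_0-\dim(W_0\cap L).$$

Replacing $S$ by its complement replaces every $W_j$ by $W_j^\perp$. The changes therefore occur at the same indices.

**Lemma S1.** *In either form, $\rho(S)=\frac12N(S)+\sigma(S)$. In the operator form, if $A$ contains $a$ inputs, then*

$$2\sigma(S)\ge|\dim W_0-4a|,\tag{S2}$$

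*and consequently $N(S)\le2\rho(S)$.*

*Proof.* After Hadamards on $[n]$, the state $\Psi$ is obtained from $|+\rangle^{\otimes n}\otimes\phi$ by applying $P_1,\dots,P_n$, with $P_j$ controlled by qubit $j$. Its stabilizers are therefore indexed by $c\in\mathbb F_2^n$ and $u_0\in L$. Put $u_j=u_{j-1}+c_jp_j$. The corresponding stabilizer acts as $\mathrm X^{c_j}\mathrm Z^{\langle u_j,p_j\rangle}$ on qubit $j$ and as $u_n$ on $\partial$. It is supported in $S$ exactly when

$$u_n\in V_A,\qquad c_j=\langle u_j,p_j\rangle=0\quad\text{for all }j\notin S.\tag{S3}$$

We count the solutions backwards, starting with the $2|A|$ free bits of $u_n$. After the indices above $j$ have been processed, the possible values of $u_j$ form $W_j$. An index in $S$ adds one free bit. An index outside $S$ imposes a constraint, which is nontrivial exactly when $W_j$ shrinks. Finally, the condition $u_0\in L$ imposes $\dim W_0-\dim(W_0\cap L)$ independent constraints.

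Let $N_+$ and $N_-$ count the steps at which $W_j$ grows and shrinks. Equation (2) gives

$$\rho(S)=N_--|A|+\dim W_0-\dim(W_0\cap L).$$

Since $\dim W_0=2|A|+N_+-N_-$, this equals $\frac12N(S)+\sigma(S)$.

In the operator form, each $p_j$ is supported on the outputs. Thus, $W_j$ is the direct sum of a fixed input space of dimension $2a$ and an output space $W_j^{\rm o}$. Also, $L$ is the graph of an isomorphism from input Paulis to output Paulis. It follows that $\dim(W_0\cap L)\le\min\{2a,\dim W_0^{\rm o}\}$, which is Eq. (S2). ∎

**Lemma S2.** *If $J\subseteq[n]$, then $\rho(J\cap[t])\le\rho(J)$ for every $t$.*

*Proof.* A stabilizer supported in $J$ has $u_n=0$. Impose the $|J\setminus[t]|$ further constraints $c_j=0$ for $j\in J\setminus[t]$. Then $u_j=0$ for all $j\ge t$, so the stabilizer is supported in $J\cap[t]$ by Eq. (S3). Passing from $J$ to $J\cap[t]$ therefore lowers the dimension in Eq. (2) by at most the number of vertices removed. ∎

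## 2 Bond dimension and width

### 2.1 Proof of the minimum cut-rank formula

We use Oum's linking theorem [10]. For disjoint $A,B\subseteq V(G)$, it provides a graph $G'$ on $A\cup B$, obtained from $G$ by local complementations followed by vertex deletions, such that

$$\rho_{G'}(A)=\min_{A\subseteq S\subseteq V(G)\setminus B}\rho_G(S).$$

*Proof of Lemma 1.* Contracting single qubits cannot increase a Schmidt rank. Hence, the rank of $\psi_\theta$ across $A$ is at most $2^{\rho(S)}$ whenever $S\cap\partial=A$.

Now take $B=\partial\setminus A$. Local complementation acts on graph states by single-qubit Cliffords [21], and deletion is contraction with $\langle0|$. Thus, contracting the qubits $j\in[n]$ of $\Psi$ with suitable covectors $\lambda_j\langle0|+\mu_j\langle1|$ leaves Schmidt rank $2^{\kappa(A)}$.

Some minor of that order is consequently a nonzero polynomial in the $\lambda_j$ and $\mu_j$. It is homogeneous in each pair $(\lambda_j,\mu_j)$, so it remains nonzero after setting every $\lambda_j=1$. Up to a common phase, its coefficients are algebraic. It therefore does not vanish at $\mu_j=e^{\mathrm i\theta_j}$ for generic angles. ∎

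### 2.2 Extending a layout of the boundary

By submodularity, the sets attaining $\kappa(A)$ are closed under intersection. Let $\widehat A$ be the smallest one.

Suppose that $A\subseteq A'$ and that $S'$ attains $\kappa(A')$. Then

$$\rho(\widehat A\cap S')+\rho(\widehat A\cup S')\le\kappa(A)+\kappa(A').$$

The two sets meet $\partial$ in $A$ and $A'$, respectively, so both are minimizers. Hence, $\widehat A\subseteq S'$.

In particular, $A\subseteq A'$ implies $\widehat A\subseteq\widehat{A'}$. If $A$ and $B$ are disjoint, taking $S'=V(G)\setminus\widehat B$ shows that $\widehat A$ and $\widehat B$ are disjoint.

*Proof of Theorem 2.* Restricting an ordering or tree on $V(G)$ to $\partial$ gives the lower bounds, by Lemma 1.

For the linear upper bound, let $k=\log\chi_{\rm MPS}$. By Lemma 1, there is an ordering $o_1,\dots,o_\ell$ of $\partial$ whose prefixes $A_i$ satisfy $\kappa(A_i)\le k$. Set $S_0=\varnothing$, $S_\ell=V(G)$, and $S_i=\widehat{A_i}$ otherwise. These sets are nested.

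The set $J_i=S_i\setminus(S_{i-1}\cup\{o_i\})$ lies in $[n]$. Symmetry and subadditivity give $\rho(J_i)\le2k+1$. List the vertices as $J_1,o_1,J_2,o_2,\dots$, with each $J_i$ in time order. Every proper prefix has the form $S_{i-1}\cup(J_i\cap[t])$. By Lemma S2, its cut-rank is at most $3k+1$.

For the tree bound, let $k=\log\chi_{\rm TTN}$, and view an optimal tree on $\partial$ as a rooted binary tree. For a node $v$ with leaf set $A_v$, put $S_v=\widehat{A_v}$. At the root, use $V(G)$ instead. We build a binary tree on each $S_v$, working from the leaves upwards.

If $v$ has children $x$ and $y$, then $S_x$ and $S_y$ are disjoint subsets of $S_v$. The remainder $J_v=S_v\setminus(S_x\cup S_y)$ lies in $[n]$ and has cut-rank at most $3k$. Join the trees on $S_x$ and $S_y$, which creates a cut of rank at most $2k$. Separately, assemble $J_v$ one vertex at a time in time order. By Lemma S2, these cuts have rank at most $3k$. Join the two resulting trees.

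At a leaf $o$, do the same with $\{o\}$ and $S_o\setminus\{o\}$. The latter has cut-rank at most $k+1$. Singletons have cut-rank at most one, so the width is at most $\max\{1,3k\}$. ∎

*Proof of Corollary 3.* By Theorem 1 of Ref. [4], an ordering of $G_C$ of width $w$ gives a diagram with at most $n2^{w+3}$ nodes. Conversely, assignments to a prefix of cut-rank $w$ produce $2^w$ residual polynomials with distinct linear parts, and these require distinct nodes. By Theorem 2 and Eq. (1), $\log\chi-1\le\operatorname{lrw}(G_C)\le3\log\chi+1$. ∎

## 3 Recompilation to small treewidth

Fix a rank decomposition of $G$ in the operator form, and write $\rho(e)$ for the cut-rank at an edge $e$. We regard the nodes of the tree as processors. Gates act within a node, and qubits may be sent along edges.

We construct a circuit for $U_\theta^\dagger=U_0^\dagger R_1^\dagger\cdots R_n^\dagger$ and then invert it. The data thus start at the output leaves and finish at the input leaves.

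### 3.1 The rotations

**Lemma S3.** *The product $R_1^\dagger\cdots R_n^\dagger$ can be applied to the data at the output leaves using Clifford gates, $n$ phase gates and clean ancillas, with at most $4\rho(e)$ qubits sent across each edge $e$.*

*Proof.* We keep the data encoded in a stabilizer code whose physical qubits are located at the nodes. Before step $j$, for $j=n,\dots,1$, the code has two properties.

1. Its stabilizer group has generators that are each supported on two adjacent nodes.
2. For each side of each edge, with leaf set $S$, every logical Pauli in $W_j^{\rm o}(S)$ has a representative supported on that side.

Both hold initially for the trivial code.

*Choosing a representative.* At step $j$, root the tree at leaf $j$. Call an edge *idle* if $p_j\in W_j^{\rm o}(S)$, where $S$ is the side containing $j$. Call it *used* if neither it nor any edge above it is idle.

Take any representative $\widetilde P$ of $P_j$ and a topmost idle edge $e$. By property 2, multiplying $\widetilde P$ by some stabilizer clears the subtree below $e$. Write this stabilizer as a product of local generators, and keep only those that meet this subtree. Their product still clears the subtree. Elsewhere, it changes only the upper endpoint of $e$, which lies below no idle edge. We may therefore clear the subtrees below all idle edges.

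*Applying the rotation.* Let $\widetilde P_v$ be the factor of $\widetilde P$ at node $v$, and let $\widetilde P_e$ be the product of the factors below $e$. These operators commute.

For each used edge $e$, working upwards, create an ancilla at its lower endpoint $v$. Add into it the eigenvalue bit of $\widetilde P_v$ and the bits just received from the children of $v$. Then send it across $e$ and leave it at the upper endpoint. This Clifford circuit coherently copies the eigenvalue of each $\widetilde P_e$.

Leaf $j$ held no qubit before this step. Its new ancilla therefore carries the value of $P_j$, up to a known sign. A phase gate on it, conjugated by $\mathrm X$ if necessary, applies the logical operator $R_j^\dagger$.

*Checking the properties.* The copying multiplies an old Pauli operator $Q$ by $\mathrm X$ on the ancilla of each used edge $e$ for which $Q$ anticommutes with $\widetilde P_e$. This cannot happen if $Q$ is supported on the upper side of $e$. Nor can it happen if $Q$ is supported below $e$ and commutes with $\widetilde P$.

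An old generator on the endpoints of an edge can thus acquire only the ancilla of that edge, and it stays local. Each new generator compares an ancilla with $\widetilde P_v$ and the ancillas just received at $v$, so it is local too. This proves property 1.

For property 2, fix an edge $f$. A representative on its upper side acquires only ancillas on that side, and $P_j$ is now represented there as well. A representative below $f$ that commutes with $P_j$ acquires only ancillas of edges strictly below $f$, and these remain below $f$. These are the two cases of Eq. (S1).

*Counting.* An edge is used only at steps where its subspaces change. By Lemma S1, this happens at most $2\rho(e)$ times. After step 1, reverse all the copying operations, omitting the phase gates. This decodes the data, resets the ancillas and doubles the communication. ∎

### 3.2 The Clifford part

**Lemma S4.** *The Clifford unitary $U_0^\dagger$ can be applied with at most $2\rho(e)$ qubits sent across each edge $e$.*

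*Proof.* By Lemma 1, its Choi state has entropy at most $\rho(e)$ across $e$. Root the tree and process the nodes from the bottom up, keeping track of the Clifford unitary that remains to be implemented.

Suppose that it has $a$ inputs and $b$ outputs at the current node. Let $M$ be the space of Paulis on these inputs whose images are supported on these outputs. The entropy across the parent edge is $h=a+b-\dim M$.

The radical of the symplectic form on $M$ has dimension at most $2a-\dim M$ and at most $2b-\dim M$, hence at most $h$. So $M$ contains $c$ mutually orthogonal symplectic planes, with $2c\ge\dim M-h$.

Clifford gates on the $a$ inputs and on the $b$ outputs turn the unitary into the identity on $c$ qubits, tensored with a smaller Clifford unitary. Extend the other $a+b-2c\le2h$ wires to the parent. The entropies across all unprocessed edges are unchanged. At the root, apply the remaining unitary. ∎

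### 3.3 Proof of the treewidth bounds

We use two facts from Ref. [1]. The treewidth of the line graph of a network equals its contraction complexity. For networks of bounded degree, it is within a constant factor of the treewidth of the network, up to an additive constant.

*Proof of Theorem 4.* Combine Lemmas S3 and S4. At most $18w$ transmissions involve any one node. Every qubit at a node either arrives or departs along an edge, so the node never holds more than $18w$ qubits.

Replace each node by a path of bags, with one initial bag and one bag for each of its operations in time order. Every bag on this path contains all wire segments that enter or leave the node. The bag of an operation also contains the segments present at the node immediately before and after it. Join the paths along the edges of the tree.

The bags containing any one segment form a connected set, and the segments of any one gate share a bag. This is a tree decomposition of the line graph with bags of size at most $36w+2$. All steps use polynomial-time linear algebra over $\mathbb F_2$, which proves (a).

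For (b), take an implementing circuit of treewidth $\tau$, and treat each boundary qubit as a vertex of degree one. An optimal contraction gives a tree on its vertices in which every cut is crossed by $O(\tau)$ wires. Restricting this tree to $\partial$ gives Schmidt ranks $2^{O(\tau)}$. Theorem 2 then gives $\operatorname{rw}(G)=O(\tau)$. ∎

## 4 The square-root law

For a subspace $W\subseteq V$, let $\Phi_W$ be the channel that conjugates by a uniformly random Pauli in $W^\perp$. It is the orthogonal projection onto the algebra spanned by the Paulis in $W$. For a state $\omega$ on $\partial$, put

$$D(W;\omega)=|\partial|-\mathrm S(\Phi_W\omega),$$

where $\mathrm S$ is the von Neumann entropy. Then

$$D(V_A;\psi_\theta)=|A|-\mathcal E_\theta(A),\qquad D(W;\phi)=\dim(W\cap L).\tag{S4}$$

The next lemma is a case of strong subadditivity for subalgebras [24].

**Lemma S5.** $D(W;\omega)+D(W';\omega)\le D(W+W';\omega)+D(W\cap W';\omega)$.

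*Proof.* The difference $D(W+W';\omega)-D(W;\omega)$ is the relative entropy of $\Phi_{W+W'}\omega$ with respect to $\Phi_W\omega$. The channel $\Phi_{W'}$ takes these states to $\Phi_{W'}\omega$ and $\Phi_{W\cap W'}\omega$, whose relative entropy is $D(W';\omega)-D(W\cap W';\omega)$. Relative entropy cannot increase under a channel. ∎

*Proof of Theorem 5.* The upper bound follows from Lemma 1. For the lower bound, define $D_j(W)=\mathbb E\,D(W;R_j\cdots R_1\phi)$.

*One gate.* If $p_j\in W$ or $W\subseteq p_j^\perp$, conjugation by $R_j$ preserves the algebra of $W$. In that case, $D_j(W)=D_{j-1}(W)$.

Otherwise, let $W'$ be the image of $W$ under the map $u\mapsto u+\langle u,p_j\rangle p_j$. This map is the action of the Clifford rotation by $\pi/2$ about $P_j$. Since the angles are balanced, $D_j(W')=D_j(W)$. Moreover,

$$W+W'=W+\operatorname{span}(p_j),\qquad W\cap W'=W\cap p_j^\perp,$$

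and both spaces fall under the first case. Lemma S5 gives

$$D_j(W)\le\tfrac12D_{j-1}\big(W+\operatorname{span}(p_j)\big)+\tfrac12D_{j-1}\big(W\cap p_j^\perp\big).\tag{S5}$$

*A random cut.* Build a random set $S$ with $S\cap\partial=A$ while running Eq. (S1) from $j=n$ down to $1$:

- If $p_j\in W_j$, put $j$ in $S$.
- Otherwise, if $W_j\subseteq p_j^\perp$, leave $j$ out.
- In the remaining case, decide by a fair coin.

The dimension of $W_j$ changes only at coin tosses, and then by $\pm1$ with equal probability. There are $N=N(S)$ tosses, and $\mathbb E\dim W_0=2|A|$. Iterating Eq. (S5) and using Eq. (S4) yields

$$\mathbb E\,\mathcal E_\theta(A)\ge|A|-\mathbb E\dim(W_0\cap L)=\mathbb E\,\sigma(S).\tag{S6}$$

*The walk.* Let $a$ be the number of inputs in $A$, and let $\Delta_t$ be the dimension after $t$ tosses, minus $4a$. Extend it with further coins to an infinite simple random walk. Then $N$ is a bounded stopping time. Every outcome has $\rho(S)\ge\kappa$, so Lemma S1 gives

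$$2\sigma(S)\ge\max\{|\Delta_N|,\ 2\kappa-N\}.\tag{S7}$$

For a real number $x$ and a symmetric random variable $\xi$, we have

$$\mathbb E|x+\xi|=\mathbb E\max\{|x|,|\xi|\}.\tag{S8}$$

Put $N'=\max\{N,2\kappa\}$. Given the first $N$ tosses, $\Delta_{N'}-\Delta_N$ is symmetric and has absolute value at most $N'-N$. Equations (S7) and (S8) imply $2\,\mathbb E\sigma(S)\ge\mathbb E|\Delta_{N'}|$.

Since $|\Delta_t|$ is a submartingale and $N'\ge2\kappa$, optional stopping and Eq. (S8) give

$$\mathbb E|\Delta_{N'}|\ge\mathbb E|\Delta_{2\kappa}|\ge\mathbb E|\Delta_{2\kappa}-\Delta_0|=2\kappa\binom{2\kappa}{\kappa}4^{-\kappa}.$$

With Eq. (S6), this proves the main inequality. The last one follows from $\binom{2\kappa}{\kappa}4^{-\kappa}\ge1/(2\sqrt\kappa)$ for $\kappa\ge1$. ∎

*Proof of Corollary 6.* In (a), Theorem 5 gives $\kappa\le4s^2$ on every cut. Lemma 1 and Theorem 2 complete the proof.

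For (b), fix a cut, and let $\delta$ be the weight outside the $\chi$ largest eigenvalues of the reduced state. It is at most the infidelity of the approximation. There are at most $2^\kappa$ nonzero eigenvalues, so $\mathcal E_\theta(A)\le1+\log\chi+\delta\kappa$.

Since $\kappa\le m$, taking expectations gives $\frac12\sqrt\kappa\le1+\log\chi+\frac14\sqrt\kappa$. Hence, $\kappa\le16(1+\log\chi)^2$, and we conclude as before. ∎

## 5 The free-fermion family

Define the pairwise anticommuting operators

$$\gamma_{2v-1}=\mathrm X_v\prod_{u<v}\mathrm Z_u,\qquad\gamma_{2v}=\mathrm Y_v\prod_{u<v}\mathrm Z_u,\qquad\gamma_{2m+1}=\prod_u\mathrm Z_u.$$

They satisfy $\gamma_i\gamma_{i+1}=\mathrm iB_i$. A rotation by $\theta$ about $B_i$ rotates the plane of $\gamma_i$ and $\gamma_{i+1}$ by $\theta$ and fixes the other $\gamma$'s. If $\theta$ is a uniformly random multiple of $\pi/2$, it swaps these two operators, up to signs, with probability $1/2$.

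Let $A_k$ consist of the inputs and outputs of the first $k$ qubits. Let $\xi_t$ denote a simple random walk started at zero.

### 5.1 Equality in the square-root law

*Proof of Theorem 7(a).* Take $F_{m,r}$ with $m=2r+2$ and $k=r+1$. Place marked particles at positions $1,\dots,2k$, and move them by the swaps. None can reach position $2m+1$.

The vectors of $\gamma_1,\dots,\gamma_{2m}$ are independent, and the first $2k$ of them span the Paulis on the first $k$ qubits. By the stabilizer entropy formula, $\mathcal E_\theta(A_k)$ is therefore the number of marked particles that finish beyond position $2k$.

Only $r$ rotations act across the cut, each with operator Schmidt rank at most two. If every swap occurs, each of these rotations moves a marked particle out and an unmarked one in. Lemma 1 thus gives $\kappa(A_k)=r$.

Let $g(x)$ be the expected number of marked particles beyond position $x$. Initially, $g(x)=\max\{2k-x,0\}$. A rotation about $B_x$ replaces $g(x)$ by the average of $g(x-1)$ and $g(x+1)$, and changes no other value. The last layer leaves $g(2k)$ unchanged. Expanding the other $2r$ layers backwards gives

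$$\mathbb E\,\mathcal E_\theta(A_k)=\mathbb E\max\{-\xi_{2r},0\}=r\binom{2r}{r}4^{-r}.\qquad∎$$

### 5.2 Large width with small entropy

*Proof of Theorem 7(b).* Take $F_{m,m}$. Its $2m+1$ layers form the odd-even transposition sorting network on $2m+1$ positions [25]. Suitable angles therefore realize any permutation of the $\gamma_i$, up to signs.

In particular, for any permutation $\pi$ of the qubits, we can arrange that $\mathrm Z_v\mapsto\pm\mathrm Z_{\pi(v)}$. The unitary then moves bit $v$ to position $\pi(v)$, up to fixed bit flips and phases.

Given $A$ with $|A|\le m$, choose $\pi$ so that every element of $A$ is paired with an element outside $A$. The Schmidt rank is then $2^{|A|}$. Thus, $\kappa(A)=\min\{|A|,2m-|A|\}$ for all $A$. Every ordering of $\partial$ has a prefix of size $m$, and every tree has a cut with at least $2m/3$ leaves on each side. The width bounds follow from Theorem 2.

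For the entropy bound, write $U_\theta\gamma_iU_\theta^\dagger=\sum_lO_{il}\gamma_l$, where $O$ is orthogonal. Split its first $2k$ rows into a square block $O'$ on the first $2k$ columns and a remaining block $O''$.

The singular value decomposition of $O'$ gives orthonormal real combinations $\alpha_i$ and $\beta_i$ of $\gamma_1,\dots,\gamma_{2k}$ such that $\alpha_i^T\otimes\beta_i$ has expectation $s_i$ in the Choi state. Here, $s_1,\dots,s_{2k}$ are the singular values.

These $2k$ observables are supported on $A_k$, commute, and square to the identity. Their nonempty products are traceless, so they define a measurement in an orthonormal basis of $A_k$. The entropy of its outcome is at least $\mathcal E_\theta(A_k)$. The binary entropy satisfies $h_2(p)\le2\sqrt{p(1-p)}$, so

$$\mathcal E_\theta(A_k)\le\sum_i\sqrt{1-s_i^2}=\|O''\|_1\le\sum_{i\le2k}\Big(\sum_{l>2k}O_{il}^2\Big)^{1/2},$$

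where $\|\cdot\|_1$ is the trace norm.

Balanced angles satisfy $\mathbb E\cos^2\theta=\mathbb E\sin^2\theta=\frac12$ and $\mathbb E\sin\theta\cos\theta=0$. Hence, $\mathbb E\,O_{il}^2$ is the probability that the random swaps carry a particle from $i$ to $l$.

This motion is obtained from the same process on $\mathbb Z$ by folding at $\frac12$ and $2m+\frac32$, which does not increase distances. On $\mathbb Z$, the index of the bond occupied by the particle performs a simple random walk. The displacement is therefore at most $|\xi_{2m}|+1$. Jensen's and Hoeffding's inequalities give

$$\mathbb E\,\mathcal E_\theta(A_k)\le\sum_{d\ge1}\sqrt2\,e^{-(d-1)^2/(8m)}=O(\sqrt m).$$

Finally, order $\partial$ qubit by qubit. Every prefix differs from some $A_k$ by at most one element, which changes the entropy by at most one. ∎
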